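# Learning Treatment Effects in Panels under Arbitrary Feedback and Arbitrary Factor Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an $n\times n$ panel $O=M^*+E+\mathcal T\circ Z$, where $M^*$ has rank at most $r$, $E$ is noise of scale $\sigma$, and the binary treatment matrix $Z$ is chosen from past outcomes by an unknown rule. The target is the average effect on the treated entries. Farias, Li and Peng (2021) bound the error of a de-biased convex estimator by the idealized rate $\sigma/\|Z\|_F$ plus two further terms. One grows as the factors weaken. The other can be $\sqrt n$ times the idealized rate when treatment responds to past noise. We show that if a fixed fraction of $\|Z\|_F^2$ lies beyond the top $k$ singular values of $Z$, with $k$ at least a large multiple of $r$, then the first term can be removed and the second damped by $e^{-ck/r}$. Nothing is assumed about $M^*$ except its rank. A lower bound of the same exponential form shows that $k\asymp r\log n$ is the threshold for attaining the idealized rate up to logarithms.

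## 1 Introduction

Interventions recorded in panel data are often reactions to the panel itself. A retailer promotes the stores whose sales have been disappointing, and a clinic changes medication after a run of poor readings. Some of what triggered the intervention was noise, so the treated units would have recovered in any case. An estimator that learns each unit's baseline from its whole history credits this recovery to the treatment.

Latent factors make the problem harder, since the directions along which baselines vary must also be learned, and some factors may be too weak to detect. This paper determines what the two difficulties cost together, in terms of a quantity that can be read off the treatment pattern.

### 1.1 An Informal Statement of the Problem

Untreated outcomes are $M^*+E$, with $M^*$ of rank at most $r$. Entry $(i,t)$ is treated when $Z_{it}=1$, which adds an effect $\mathcal T_{it}$. Treatments in period $t$ may depend in any way on $M^*$ and on earlier noise. We want to estimate
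$$\tau^*=\langle\mathcal T,Z\rangle/\|Z\|_F^2 .$$
The matrix $\delta=\mathcal T\circ Z-\tau^*Z$ records the heterogeneity of the effects.

Our starting point is Theorem 1 of Farias, Li and Peng (2021), hereafter FLP. Let $M^*=U^*\Sigma^*V^{*\top}$ have smallest nonzero singular value $\sigma_{\min}$ and condition number $\kappa$, and put $P^\perp(X)=(I-U^*U^{*\top})X(I-V^*V^{*\top})$. FLP assume the tangent-space conditions
$$\|ZV^*\|_F^2+\|Z^\top U^*\|_F^2\le\Big(1-\frac c{\log n}\Big)\|Z\|_F^2,\qquad |\langle Z,U^*V^{*\top}\rangle|\,\|P^\perp(Z)\|\le\Big(1-\frac c{\log n}\Big)\|P^\perp(Z)\|_F^2. \tag{1}$$
They also assume $\sigma_{\min}\gtrsim\sigma\sqrt n\,\kappa^2r^2\log^5n$, $\|\delta\|\lesssim\sigma\sqrt n$, and a noise bound that holds with high probability under adaptive assignment. Their estimator $\tau^d$ then satisfies
$$|\tau^d-\tau^*|\lesssim\log^{1.5}n\left[\frac{\sigma}{\|Z\|_F}+\frac{\sigma^2n\,\kappa^2r^{1.5}\log^4n}{\sigma_{\min}\|Z\|_F}+\frac{|\langle P^\perp(E+\delta),Z\rangle|}{\|Z\|_F^2}\right]. \tag{2}$$

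The first term is the idealized rate, which one would have if $M^*$ were known. Near the weakest factor strength allowed, the second term is larger by about $\sqrt n$. The noise part of the third term is harmless when $Z$ is exogenous, but under feedback it too can be larger by $\sqrt n$. We ask when these losses can be avoided.

### 1.2 Our Contributions

Suppose that a fraction $\alpha$ of $\|Z\|_F^2$ lies beyond the top $k$ singular values of $Z$, and that $\alpha k/r$ exceeds an absolute constant.

- *A bound that is free of factor strength.* We construct an estimator whose error, up to powers of $r$, $1/\alpha$ and $\log n$, is
$$\frac{\sigma+\|\delta\|+\sigma\sqrt n\,e^{-c\alpha k/r}}{\|Z\|_F} \tag{3}$$
under every adaptive assignment rule (Theorem 1). It needs no condition on $\sigma_{\min}$, $\kappa$, incoherence, the tangent space or the size of $\delta$. The rule may be deterministic, so overlap is not needed either.
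- *A lower bound of the same form.* No estimator improves on (3), apart from those powers and the constant $c$ (Proposition 1). The exponential term is present even with Gaussian noise, constant effects, strong factors and conditions (1).
- *A polynomial gain over the de-biased convex estimator.* On a simple instance that meets all the assumptions of FLP, their estimator has error at least of order $n^{-1/2}$ and ours has error $O(\log^4n/n)$ (Proposition 2). The two can be combined so that both guarantees hold (Corollary 1).

### 1.3 Related Literature

FLP is the closest work. Its minimax result uses a pattern of rank one, so it does not conflict with (3). Levi et al. (2024) extend FLP to $O(\log n)$ treatments under assumptions of the same kind.

For panel regression with interactive fixed effects, Bai (2009) and Moon and Weidner (2017) assume strong factors. The latter allow predetermined regressors, in a regime where the feedback bias is of order one over the number of periods. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors with exogenous regressors. The bias bound of Armstrong et al. is at least of order $\sigma\sqrt n/\|Z\|_*$, so it reaches the idealized rate only if $Z$ has rank of order $n$. Theorem 1 needs rank of order $r\log n$ and allows feedback, although it excludes the serially correlated noise that they permit.

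Bias from selection on past shocks goes back to Ashenfelter (1978) and Nickell (1981), and Chamberlain (2022) shows that feedback can destroy identification in short panels. Mikusheva, Sølvsten and Jing (2025) remove such bias when the controls are observed. Zhang (2026) treats dynamic selection by estimating latent distances between units. For adaptively collected linear models, Deshpande et al. (2018) de-bias with predictable weights, while Khamaru et al. (2021) and Lin et al. (2023) quantify the cost of adaptivity. We know of no earlier result that gives this cost as a function of the spectrum of $Z$.

Several of our tools are borrowed. Triangular arrays of moments with a factor nuisance appear in work on short panels (Holtz-Eakin, Newey and Rosen 1988; Robertson and Sarafidis 2015). Lemma 3 is a ridge form of the orthogonal deviations of Arellano and Bover (1995), with the log-determinant bound of online regression (Azoury and Warmuth 2001). The subspace-growing step is the online PCA of Karnin and Liberty (2015). The corner seminorm is familiar from Arveson's (1975) distance formula, and dyadic splitting is the classical route to logarithmic bounds on triangular truncation (Kwapień and Pełczyński 1970).

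## 2 Model and Algorithm

We write $X_t$ for column $t$ of $X$, $X_{\le t}$ for its first $t$ columns, and $s_j(X)$ for its singular values. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. From here on, $c$, $C$ and $\lesssim$ involve only absolute constants. We take $n\ge3$ and $Z\neq0$, and set $L=1+\lceil\log_2n\rceil$.

With $\hat E=E+\delta$, the data are $Z$ and
$$O=M^*+\tau^*Z+\hat E,\qquad \operatorname{rank}M^*\le r,\qquad\langle\delta,Z\rangle=0 .$$

**Definition 1 (Adaptive Treatment Model).** There is a filtration $(\mathcal F_t)$ such that $Z_t$ and $E_1,\dots,E_{t-1}$ are $\mathcal F_t$-measurable, and
$$\mathbb E\big[e^{\langle x,E_t\rangle}\mid\mathcal F_t\big]\le e^{\sigma^2\|x\|^2/2}\qquad\text{for all }x\in\mathbb R^n .$$
A matrix $X$ is *predictable* if each $X_t$ is $\mathcal F_t$-measurable.

After $\sigma$ is multiplied by an absolute constant, this contains the model of the same name in FLP. Rectangular panels are covered by padding with zeros, with $n$ the larger dimension.

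### 2.1 A Triangular Moment Estimator

The estimator has two tuning parameters, $\lambda>0$ and $\ell\ge1$. Put $\rho=2r\ell$ and $\lambda_i=2^{-i}\lambda$.

**Step 1 (pilot).** Let $(\tilde\tau,\tilde M)$ minimize $\|O-\tau Z-M\|_F$ over $\tau\in\mathbb R$ and $\operatorname{rank}M\le r$.

**Step 2 (weights).** Define $W$ column by column, together with its total weight on treated entries:
$$W_t=\lambda^2\big(\lambda^2I+Z_{\le t}Z_{\le t}^\top\big)^{-1}Z_t,\qquad \Phi=\langle W,Z\rangle .$$

**Step 3 (layers).** Let $R^{(0)}=W$. For each $i=1,\dots,L-1$, start from the projection $P=0$ and pass through $t=1,\dots,n$. At time $t$, as long as
$$\|(I-P)R^{(i-1)}_{\le t}\|>\lambda_i/L,$$
add a top left singular vector of this matrix to the range of $P$, breaking ties by a fixed measurable rule. Call the resulting orthogonal projection $P_t$, and set
$$W^{(i)}_t=P_tR^{(i-1)}_t,\qquad R^{(i)}_t=(I-P_t)R^{(i-1)}_t .$$
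Finally let $W^{(L)}=R^{(L-1)}$, so that $W=\sum_{i=1}^LW^{(i)}$.

**Step 4 (compression).** Apply Gram–Schmidt to the columns of $W^{(i)}$ in time order, skipping dependent columns. This gives $Q_i\in\mathbb R^{n\times d_i}$, where $d_i=\operatorname{rank}W^{(i)}$. Define
$$F_i(X)=Q_i^\top X\,W^{(i)\top}Q_i\in\mathbb R^{d_i\times d_i}.$$
Layers with $d_i=0$ are ignored.

**Step 5 (fit).** For a square matrix $A$, define the *corner seminorm*
$$\|A\|_{\rm c}=\max_m\big\|(A_{ab})_{a\le m\le b}\big\| .$$
Let $\mathcal C_\rho$ be the convex set of lower triangular matrices $\Gamma$, of the size required, with $\|\Gamma\|\le1$ and $\operatorname{tr}(I-\Gamma)\le\rho$. Write $Y_\tau=O-\tilde M-\tau Z$. The estimator $\hat\tau$ minimizes
$$g(\tau)=\min_{\Gamma_1,\dots,\Gamma_L\in\mathcal C_\rho}\left\{\Big|\sum_i\operatorname{tr}\big(\Gamma_iF_i(Y_\tau)\big)\Big|+\rho L\sum_i\big\|\Gamma_iF_i(Y_\tau)\big\|_{\rm c}\right\}. \tag{4}$$

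To see the idea, let $q_1,q_2,\dots$ be the columns of $Q_i$. Then
$$F_i(E)_{ab}=\sum_t(q_a^\top E_t)(q_b^\top W^{(i)}_t).$$
The second factor vanishes until $q_b$ has been created. If $a\le b$, then $q_a$ is known by that time, and the sum is a martingale. Feedback therefore biases only the entries below the diagonal, and (4) does not use them. The matrices $\Gamma_i$ remove the latent factors by matching each direction to earlier directions, as a synthetic control would. The budget $\rho$ is large enough to do this and too small to remove the treatment as well.

**Lemma 1 (Error Decomposition).** *Suppose $\Phi\ge12\lambda\sqrt\rho\,\|Z\|_F$. Then, deterministically, $|\hat\tau-\tau^*|\le36\,\mathcal E/\Phi$, where*
$$\mathcal E=|\langle W,\hat E\rangle|+\rho L\sum_i\|F_i(\hat E)\|_{\rm c}+\rho L\lambda\,e^{-\ell/2}\|M^*-\tilde M\|_* .$$

Steps 1 and 5 are one-dimensional searches. Each evaluation is an SVD in Step 1 and a semidefinite program in Step 5. Section 4.6 shows that a grid suffices for both.

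## 3 Theoretical Guarantees

### 3.1 Assumption

Our one assumption concerns the observed matrix $Z$ alone.

**Assumption 1 (Spread).** The integer $k$ and the number $\alpha\in(0,1]$ satisfy
$$\sum_{j>k}s_j(Z)^2\ge\alpha\|Z\|_F^2\qquad\text{and}\qquad\alpha k\ge5000\,r .$$

Given such a pair, we choose
$$\ell=\min\Big\{\frac{\alpha k}{5000\,r},\ \log n\Big\},\qquad\lambda=\text{the power of two in }\Big[\frac{\alpha\|Z\|_F}{50\sqrt\rho},\ \frac{\alpha\|Z\|_F}{25\sqrt\rho}\Big). \tag{5}$$
This choice involves neither $\sigma$ nor $\delta$. We have not tried to optimize the constants.

### 3.2 A Rate-Optimal Guarantee under Feedback

**Theorem 1 (Error Rate).** *Under Definition 1, the following holds with probability at least $1-n^{-5}$. For every pair $(k,\alpha)$ satisfying Assumption 1, the estimator tuned by (5) obeys*
$$|\hat\tau-\tau^*|\le\frac C{\|Z\|_F}\left[\frac{r\log^4n}{\sqrt\alpha}\,\sigma+\Big(\frac{r\log n}\alpha\Big)^{3/2}\Big(\sigma\sqrt n\,e^{-\ell/2}+\|\delta\|\Big)\right]. \tag{6}$$

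The pair $(k,\alpha)$ may thus be chosen after seeing $Z$. Since $\sqrt n\,e^{-\ell/2}\le1+\sqrt n\,e^{-\alpha k/(10^4r)}$, the theorem gives (3). In particular, if $r$ and $\alpha$ are fixed and $\alpha k\ge5000\,r\log n$, then
$$|\hat\tau-\tau^*|=\tilde O\Big(\frac{\sigma+\|\delta\|}{\|Z\|_F}\Big)$$
for every $M^*$ and every assignment rule, where $\tilde O$ hides powers of $\log n$.

Only systematic heterogeneity needs to be counted in $\delta$. Suppose the effects contain an idiosyncratic part $\Xi$ such that $\Xi\circ Z$ satisfies the noise condition of Definition 1. That part can be moved into $E$. By Lemma 5 below, doing so changes $\tau^*$ by $O(\sigma\sqrt{\log n}/\|Z\|_F)$ with high probability.

All three terms of (3) are necessary. The proof is in Appendix A.

**Proposition 1 (Minimax Lower Bound).** *Let $n$ be sufficiently large, $r\ge2$, $\alpha\le1/64$, $5000\,r/\alpha\le k\le n^{1/5}$ and $h\ge0$. For every estimator $\check\tau$ there is an instance of Definition 1 with independent $N(0,\sigma^2)$ noise and $\|\delta\|\le h$, in which Assumption 1 holds with probability $1-o(1)$ and, with probability at least $1/3$,*
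$$|\check\tau-\tau^*|\ge\frac c{\|Z\|_F}\max\Big\{\sigma,\ h,\ \frac{\alpha\,\sigma\sqrt n}{\sqrt r\,\log n}\,e^{-320\alpha k/r}\Big\}.$$
*The instances that give the third term have $\delta=0$ and $\sigma n/2\le s_r(M^*)\le s_1(M^*)\le2\sigma n$, and they satisfy (1) with probability $1-o(1)$.*

For fixed $r$ and $\alpha$ in this range, every estimator therefore misses the idealized rate by a power of $n$ when $k\le r\log n/(1280\alpha)$. Theorem 1 attains that rate, up to logarithms, when $k\ge5000\,r\log n/\alpha$. Taking $k$ of order $r/\alpha$ also shows that the assumptions of FLP alone do not permit the feedback term to be removed.

**Comparison with the de-biased convex estimator.** The loss in (2) is incurred by $\tau^d$ itself, as the following example shows. Let $M^*=\mathbf 1\mathbf 1^\top$, let the noise be independent $N(0,1)$, and let the effect be constant. No unit is treated in the first half of the panel. A unit is flagged if its average outcome over that half is below $1$. The second half is cut into $m\ge\log^2n$ equal spells, where $2m$ divides $n$. In each spell, each flagged unit is treated according to an independent fair coin.

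**Proposition 2.** *In this example, the following hold with probability $1-o(1)$. The hypotheses of (2) are met. Assumption 1 holds with $r=1$, $\alpha=1/3$ and $k=\lceil15000\log n\rceil$. The two errors satisfy*
$$|\tau^d-\tau^*|\ge\frac{1-o(1)}{\sqrt{\pi n}},\qquad|\hat\tau-\tau^*|\lesssim\frac{\log^4n}n .$$

The proof is in Appendix B. Conversely, FLP cover low-rank patterns, such as a single block, that fail Assumption 1. One estimator can have both guarantees.

**Corollary 1.** *Suppose $\sigma$ and a bound $h\ge\|\delta\|$ are known. If Assumption 1 holds for some pair, let $\beta$ be the right side of (6) with $h$ in place of $\|\delta\|$, and let $\tau^c$ be the point of $[\hat\tau-\beta,\hat\tau+\beta]$ nearest to $\tau^d$. Otherwise let $\beta=\infty$ and $\tau^c=\tau^d$. With probability at least $1-n^{-5}$,*
$$|\tau^c-\tau^*|\le\min\{|\tau^d-\tau^*|,\ 2\beta\}.$$

*Proof.* By Theorem 1 the interval contains $\tau^*$. Projection onto an interval does not increase the distance to any of its points. ∎

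### 3.3 Applicability of the Spread Condition

1. *Large stable rank.* If $\|Z\|_F^2\ge2k\|Z\|^2$, the spectral inequality in Assumption 1 holds with $\alpha=1/2$.
2. *Budgeted interventions.* Suppose each unit is treated in at most $pn$ periods, at most $pn$ units are treated at once, and at least $pn^2/2$ entries are treated in all. Then $\|Z\|\le pn$, so we may take $\alpha=1/2$ and $k=\lfloor1/(4p)\rfloor$. Feedback costs no power of $n$ once $p\le c/(r\log n)$. This includes deterministic rules that select the worst performers and treat them for $pn$ consecutive periods.
3. *Occasional switching.* In the example of Proposition 2, the pattern is dense and a single selection decision persists for half the panel. About $\log^2n$ spells are enough there.

## 4 Proof of Theorem 1

Sections 4.1 and 4.2 collect the linear algebra, and Section 4.3 uses it to prove Lemma 1. Sections 4.4 and 4.5 bound the noise terms and the pilot error in $\mathcal E$. Probability enters only in Section 4.4.

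We use the following *dyadic partition* twice. For $d\le n$, the triangle $\{(a,b):1\le a\le b\le d\}$ splits into at most $L$ families of rectangles $I\times J$. One family consists of the diagonal cells. In each other family, $I$ and $J$ are the left and right halves of the dyadic intervals of one given length, intersected with $\{1,\dots,d\}$. Every rectangle has $\max I\le\min J$. Within a family, the sets $I\cup J$ are disjoint.

### 4.1 Triangular Contractions

**Lemma 2.** *Let $\Gamma,\Gamma'\in\mathcal C_\rho$ and $A$ be $d\times d$, with $d\le n$ and any $\rho\ge0$. Then:*

*(a) $\Gamma'\Gamma\in\mathcal C_{2\rho}$ and $\|\Gamma A\|_{\rm c}\le\|A\|_{\rm c}\le\|A\|$;*

*(b) $\|I-\Gamma\|_F^2\le2\rho$, and hence $|\operatorname{tr}A-\operatorname{tr}(\Gamma A)|\le\sqrt{2\rho}\,\|A\|_F$;*

*(c) $|\operatorname{tr}A-\operatorname{tr}(\Gamma A)|\le\rho L\|A\|_{\rm c}$.*

*Proof.* (a) The diagonals of lower triangular matrices multiply, and $1-xy\le(1-x)+(1-y)$ for $x,y\le1$. The $m$-th corner of $\Gamma A$ is the leading $m\times m$ block of $\Gamma$ times the $m$-th corner of $A$.

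(b) Put $K=I-\Gamma$. The bound $\Gamma^\top\Gamma\preceq I$ reads $K^\top K\preceq K+K^\top$. Take traces, and then apply Cauchy–Schwarz to $\operatorname{tr}(KA)$.

(c) Let $S$ be the symmetric matrix that agrees with $A$ on and above the diagonal. Since $K$ is lower triangular and $K+K^\top\succeq0$,
$$|\operatorname{tr}(KA)|=\tfrac12\big|\operatorname{tr}\big((K+K^\top)S\big)\big|\le\rho\|S\| .$$
Each rectangle of the dyadic partition lies in a corner. Each family, together with its mirror image, therefore contributes to $S$ a block diagonal matrix of norm at most $\|A\|_{\rm c}$. Hence $\|S\|\le L\|A\|_{\rm c}$. ∎

**Lemma 3.** *Let $V\in\mathbb R^{d\times p}$ have rows $v_a^\top$, and let $\eta>0$. Put*
$$G_a=\eta I+\sum_{b\le a}v_bv_b^\top,\qquad\Gamma_{ab}=\mathbf 1\{a=b\}-v_a^\top G_a^{-1}v_b\,\mathbf 1\{b\le a\}.$$
*Then row $a$ of $\Gamma V$ is $\eta v_a^\top G_a^{-1}$, and*
$$\|\Gamma\|\le1,\qquad\|\Gamma V\|\le\sqrt\eta,\qquad\operatorname{tr}(I-\Gamma)\le\log\det(I+V^\top V/\eta).$$
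*Consequently, for $\rho=2r\ell$ and every $A$ of rank at most $2r$, some $\Gamma\in\mathcal C_\rho$ satisfies*
$$\|\Gamma A\|_*\le2e^{-\ell/2}\|A\|_* . \tag{7}$$

*Proof.* Row $a$ of $\Gamma V$ equals $v_a^\top-v_a^\top G_a^{-1}(G_a-\eta I)=\eta v_a^\top G_a^{-1}$. Let $\Sigma=I+VV^\top/\eta$. Then $(\Gamma\Sigma)_{ab}=\Gamma_{ab}+v_a^\top G_a^{-1}v_b$, so $\Gamma\Sigma$ is upper triangular with unit diagonal.

It follows that $\Gamma\Sigma\Gamma^\top$ is both upper triangular and symmetric. It is therefore diagonal, with entries $\Gamma_{aa}\in[0,1]$. Thus
$$\Gamma\Gamma^\top+\eta^{-1}(\Gamma V)(\Gamma V)^\top\preceq I,$$
which gives both norm bounds. Also $\det\Gamma\cdot\det\Sigma=1$, so
$$\sum_a(1-\Gamma_{aa})\le-\sum_a\log\Gamma_{aa}=\log\det\Sigma=\log\det(I+V^\top V/\eta).$$

For (7), let $V$ be an orthonormal basis of the column space of $A$, and take $\eta=1/(e^\ell-1)\le2e^{-\ell}$. Then $\operatorname{tr}(I-\Gamma)\le2r\ell$ and $\|\Gamma A\|_*\le\|\Gamma V\|\,\|V^\top A\|_*$. ∎

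### 4.2 The Weights and Their Layers

**Lemma 4.** *For every $\lambda>0$:*

*(a) $\|W\|\le\lambda$, $\ \|W\|_F^2\le\Phi\le\|Z\|_F^2$, and $\|Z-W\|_*\le\sqrt{2\Phi}\,\|Z\|_F/\lambda$;*

*(b) $\Phi\ge\frac12\sum_j\min\{\lambda^2,s_j(Z)^2\}$;*

*(c) $W$ and all $W^{(i)}$ are predictable, $\|W^{(i)}\|\le3\lambda_i$, and $\lambda_i^2d_i\le L^2\max\{\Phi,\lambda^2\}$.*

*Proof.* (a) Apply Lemma 3 with $V=Z^\top$ and $\eta=\lambda^2$. This gives $W=Z\Gamma^\top$ and $\|W\|\le\lambda$. Moreover $\operatorname{tr}(I-\Gamma)=\sum_tZ_t^\top G_t^{-1}Z_t=\Phi/\lambda^2$. Lemma 2(b) now bounds $\|Z-W\|_*\le\|Z\|_F\|I-\Gamma\|_F$ as claimed. The middle inequalities follow from $0\preceq\lambda^2G_t^{-1}\preceq I$.

(b) Since $G_t\preceq G_n$,
$$\Phi\ge\lambda^2\operatorname{tr}(G_n^{-1}ZZ^\top)=\sum_j\frac{\lambda^2s_j(Z)^2}{\lambda^2+s_j(Z)^2}.$$

(c) Column $t$ of every matrix in Steps 2 and 3 is a function of $Z_{\le t}$, which gives predictability.

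Fix $i<L$. Put $P_{n+1}=I$ and $D_s=P_{s+1}-P_s$. The $D_s$ are mutually orthogonal projections, and
$$R^{(i)}=\sum_{t\le s}D_sR^{(i-1)}e_te_t^\top .$$
Split this sum by the dyadic partition. A rectangle $I\times J$ with $m=\max I$ contributes a matrix of norm at most $\|(I-P_m)R^{(i-1)}_{\le m}\|\le\lambda_i/L$. Within a family, these matrices have orthogonal column spaces and orthogonal row spaces, so their sum obeys the same bound. Hence $\|R^{(i)}\|\le\lambda_i$. By (a) this also holds for $i=0$. Therefore $\|W^{(i)}\|\le\lambda_{i-1}+\lambda_i=3\lambda_i$ for $i<L$, and $\|W^{(L)}\|\le2\lambda_L$.

The vectors $u$ added in layer $i<L$ are orthonormal, and each has $\|u^\top R^{(i-1)}\|>\lambda_i/L$. Projections shrink columns, so $\|R^{(i-1)}\|_F^2\le\|W\|_F^2\le\Phi$. Thus $d_i\lambda_i^2/L^2\le\Phi$. For the last layer, $\lambda_L^2d_L\le4^{-L}\lambda^2n\le\lambda^2$. ∎

Since $Q_iQ_i^\top W^{(i)}=W^{(i)}$ and $\sum_i3\lambda_i\le3\lambda$, every $X$ satisfies
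$$\sum_i\operatorname{tr}F_i(X)=\langle W,X\rangle,\qquad\sum_i\|F_i(X)\|_\bullet\le3\lambda\|X\|_\bullet , \tag{8}$$
where $\|\cdot\|_\bullet$ is the operator, Frobenius or nuclear norm.

### 4.3 Proof of Lemma 1

Let $B=M^*-\tilde M$. It has rank at most $2r$, and $Y_\tau=B+(\tau^*-\tau)Z+\hat E$.

*The criterion is small at $\tau^*$.* Choose $\Gamma_i$ by applying (7) to $F_i(B)$. By (8),
$$\sum_i\|\Gamma_iF_i(B)\|_*\le6\lambda e^{-\ell/2}\|B\|_* .$$
The nuclear norm dominates both the trace and the corner seminorm. Handling $\hat E$ by (8) and Lemma 2(a),(c), we obtain
$$g(\tau^*)\le|\langle W,\hat E\rangle|+2\rho L\sum_i\|F_i(\hat E)\|_{\rm c}+6(1+\rho L)\lambda e^{-\ell/2}\|B\|_*\le12\,\mathcal E. \tag{9}$$

*The criterion is large away from $\tau^*$.* Fix $\tau$, and now let $\Gamma_i$ attain the minimum in (4). Choose $\Gamma_i'$ by applying (7) to $\Gamma_iF_i(B)$, and define the linear functional
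$$\psi(X)=\sum_i\operatorname{tr}\big(\Gamma_i'\Gamma_iF_i(X)\big).$$
Lemma 2(c), applied to $\Gamma_i'$ and $A=\Gamma_iF_i(Y_\tau)$, gives $|\psi(Y_\tau)|\le g(\tau)$. The choice of $\Gamma_i'$ gives $|\psi(B)|\le6\lambda e^{-\ell/2}\|B\|_*$. Since $\Gamma_i'\Gamma_i\in\mathcal C_{2\rho}$, parts (c) and (b) of Lemma 2, with (8), give
$$|\psi(\hat E)|\le|\langle W,\hat E\rangle|+2\rho L\sum_i\|F_i(\hat E)\|_{\rm c},\qquad|\psi(Z)-\Phi|\le6\lambda\sqrt\rho\,\|Z\|_F\le\frac\Phi2 .$$
By linearity, $(\tau^*-\tau)\psi(Z)=\psi(Y_\tau)-\psi(B)-\psi(\hat E)$. Hence
$$\tfrac12\Phi\,|\tau-\tau^*|\le g(\tau)+6\,\mathcal E. \tag{10}$$

The function $g$ is Lipschitz, and it is coercive by (10), so $\hat\tau$ exists. Combining $g(\hat\tau)\le g(\tau^*)$ with (9) and (10) proves the lemma. ∎

### 4.4 Bounding the Noise

**Lemma 5.** *With probability at least $1-n^{-5}$,*
$$\|E\|\lesssim\sigma\sqrt n,\qquad|\langle Z,E\rangle|\lesssim\sigma\sqrt{\log n}\,\|Z\|_F,$$
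*and, for every power of two $\lambda\in[1/n,n]$ and every $i$,*
$$|\langle W,E\rangle|\lesssim\sigma\sqrt{\log n}\,(\|W\|_F+\lambda),\qquad\|F_i(E)\|_{\rm c}\lesssim\sigma\lambda_i\sqrt{d_i+\log n}.$$

*Proof.* For predictable $X$ and real $\theta$, successive conditioning gives $\mathbb E\exp(\theta\langle X,E\rangle-\theta^2\sigma^2\|X\|_F^2/2)\le1$. Hence, for fixed $w,z>0$,
$$\mathbb P\big(|\langle X,E\rangle|>\sigma w\sqrt{2z},\ \|X\|_F\le w\big)\le2e^{-z}. \tag{11}$$

The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets. Taking $X=xy^\top$ in (11) therefore bounds $\|E\|$. Taking $X=Z$ and $X=W$, with a union bound over the $O(\log n)$ choices of $\lambda$ and over powers of two $w\in[1/n,2n]$, bounds the two inner products.

For the last claim, fix $\lambda$, $i$ and integers $m\le d\le n$. Fix unit vectors $x,y\in\mathbb R^d$ supported on $\{1,\dots,m\}$ and $\{m,\dots,d\}$ respectively. Let $q_a$ be column $a$ of $Q_i$, with $q_a=0$ for $a>d_i$, and define
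$$X_t=\Big(\sum_{b=m}^dy_b\,q_b^\top W^{(i)}_t\Big)\sum_{a=1}^mx_aq_a .$$

A vector $q_b$ created after time $t$ is orthogonal to $W^{(i)}_t$, so the scalar factor is $\mathcal F_t$-measurable. When that factor is nonzero, $q_1,\dots,q_m$ have all been created by time $t$. Thus $X$ is predictable. Also $\|X\|_F\le\|W^{(i)}\|\le3\lambda_i$, and $\langle X,E\rangle=x^\top F_i(E)y$ on the event $d_i=d$.

Apply (11) with $w=3\lambda_i$ and $z=C(d+\log n)$. A union bound over $\lambda,i,m,d$ and the two nets finishes the proof. ∎

### 4.5 Bounding the Pilot Error

**Lemma 6.** *Under Assumption 1,*
$$\|M^*-\tilde M\|_*\le23\,r\epsilon/\alpha,\qquad\text{where }\epsilon=\max\{\|\hat E\|,\ |\langle\hat E,Z\rangle|/\|Z\|_F\}.$$

*Proof.* Since $\operatorname{rank}Z>r$, the profiled objective of Step 1 is coercive in $\tau$, so a minimizer exists. Put $\theta=\tilde\tau-\tau^*$ and $D=\theta Z-B$. Optimality gives $\|\hat E-D\|_F\le\|\hat E\|_F$, and so
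$$\|D\|_F^2\le2\langle D,\hat E\rangle\le2\epsilon\big(|\theta|\,\|Z\|_F+\sqrt{2r}\,\|B\|_F\big).$$
Since $\operatorname{rank}B\le2r\le k$, the Eckart–Young theorem gives $|\theta|\,\|Z\|_F\le\|D\|_F/\sqrt\alpha$. Hence $\|B\|_F\le2\|D\|_F/\sqrt\alpha$. Substituting both bounds yields $\|D\|_F\le8\epsilon\sqrt{r/\alpha}$. Finally, $\|B\|_*\le\sqrt{2r}\,\|B\|_F$. ∎

### 4.6 Putting the Bounds Together

We first check the tuning. By (5), $2500\rho\le\alpha k$, so $k\lambda^2\ge\alpha\|Z\|_F^2$. If $s_k(Z)\ge\lambda$, keep the first $k$ terms in Lemma 4(b). Otherwise keep the terms with $j>k$. In either case,
$$\Phi\ge\tfrac12\alpha\|Z\|_F^2\ge12\lambda\sqrt\rho\,\|Z\|_F . \tag{12}$$
So Lemma 1 applies. Together with $\Phi\le\|Z\|_F^2$, (12) also gives
$$\lambda\le\sqrt\Phi\le n,\qquad\frac\lambda\Phi\le\frac1{\sqrt\rho\,\|Z\|_F}.$$
Moreover $\lambda^2\ge\alpha/k\ge k^{-2}\ge n^{-2}$, so Lemma 5 covers this $\lambda$. We work on the event of that lemma and recall that $\rho\le2r\log n$.

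*Noise.* By Lemmas 4 and 5, $|\langle W,E\rangle|\lesssim\sigma\sqrt{\Phi\log n}$ and $\sum_i\|F_i(E)\|_{\rm c}\lesssim\sigma L^2\sqrt\Phi$. Their contribution to $\mathcal E/\Phi$ is
$$\lesssim\frac{\rho L^3\sigma}{\sqrt\Phi}\lesssim\frac{r\log^4n}{\sqrt\alpha}\,\frac\sigma{\|Z\|_F}.$$

*Heterogeneity.* Since $\langle Z,\delta\rangle=0$, we have $|\langle W,\delta\rangle|\le\|Z-W\|_*\|\delta\|$. By Lemma 4(a), (5), (8) and (12), the contribution of $\delta$ is at most
$$\Big(\frac{\sqrt2\,\|Z\|_F}{\lambda\sqrt\Phi}+\frac{3\rho L\lambda}\Phi\Big)\|\delta\|\le\Big(\frac{100\sqrt\rho}{\alpha^{3/2}}+3\sqrt\rho\,L\Big)\frac{\|\delta\|}{\|Z\|_F}.$$

*Pilot.* Lemma 5 gives $\epsilon\lesssim\sigma\sqrt n+\|\delta\|$. By Lemma 6, the last term of $\mathcal E/\Phi$ is
$$\lesssim\frac{r\sqrt\rho\,L}\alpha\cdot\frac{e^{-\ell/2}(\sigma\sqrt n+\|\delta\|)}{\|Z\|_F}.$$

Adding the three contributions proves (6). ∎

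*Computation.* Given a bound $|\tau^*|\le\bar\tau$, both searches can be restricted to a grid of mesh $\sigma/n^2$ in $[-\bar\tau,\bar\tau]$. Lemmas 1 and 6 apply with $\tau^*$ replaced by the nearest grid point. This changes $\hat E$ by at most $\sigma/n$ in Frobenius norm, which the noise bounds absorb. The running time is then polynomial in $n$ and $\bar\tau/\sigma$.

## 5 Conclusion

When the treatment pattern is spread over many singular directions, the strength of the latent factors plays no role in the error rate. The cost of unknown feedback decays exponentially in $k/r$ and is negligible once $k$ is a large multiple of $r\log n$. The lower bound shows that this decay and this threshold are features of the problem. The constants in the two exponents do not match, and we give no limit distribution for the estimator. Both questions remain open.

## Appendix A: Proof of Proposition 1

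By scaling, take $\sigma=1$. We compare a world in which units are treated after low shocks with a world in which they are treated after high shocks. The two worlds have different treatment effects and almost the same law of $(O,Z)$.

### A.1 Hiding Uniform Variables in Gaussian Noise

**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le t_1<\dots<t_m\le n$. Let $x_j\in\mathbb R^n$ vanish on the coordinates $t\ge t_j$, and suppose $\omega:=\sum_j\|x_j\|\le c_0/\log n$. Then there are a law $\mathsf P$ for $(\xi,u)\in\mathbb R^n\times[0,1)^m$ and a random vector $\zeta$ such that:*

*(a) under $\mathsf P$, $\xi\sim N(0,I)$, and $(\xi_{<t_j},u_{\le j})$ is independent of $\xi_{\ge t_j}$ for each $j$;*

*(b) $\mathsf P$ is within total variation $5n^{-3}$ of the law $\mathsf Q$ of $(\zeta+\sum_ju_jx_j,\ u)$, where $u$ is uniform and independent of $\zeta$.*

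*Proof.* In this proof, products of measures are convolutions and $1$ is the point mass at zero. Let $\phi$ be the standard normal density on $\mathbb R^n$. Let $\mu_j$ be the law of $\sum_{a\le j}u_ax_a$ for uniform $u$, with $\mu_0=1$. Set $J=\lceil4\log_2n\rceil$ and
$$D_j=\sum_{a=0}^{J-1}(1-\mu_j)^a,\qquad f_j=D_j\phi .$$
Then $\int f_j=1$ and $1-D_j\mu_j=(1-\mu_j)^J$. The total variation norm of $D_j$ is at most $2^J$.

*Step 1: $f_j$ is nearly nonnegative.* Let $y,y'$ be independent standard normal vectors, and write $\hat\mu(z)=\int e^{x^\top z}\mu(dx)$. Every compactly supported signed measure $\mu$ satisfies $(\mu\phi)(y)/\phi(y)=\mathbb E_{y'}\hat\mu(y+\mathrm iy')$. Hence
$$\frac{f_j(y)}{\phi(y)}-1=\sum_{a=1}^{J-1}\mathbb E_{y'}\big(1-\hat\mu_j(y+\mathrm iy')\big)^a .$$

For $\|x\|\le\omega$ and $v=x^\top(y+\mathrm iy')$, we have $|1-e^v|\le|v|e^{|\operatorname{Re}v|}$. Cauchy–Schwarz and Gaussian moment bounds give
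$$\|1-e^v\|_{L^{J^2}}\le C\omega Je^{\omega^2J^2}\le1/3$$
when $c_0$ is small. By the inequalities of Minkowski and Jensen, $\|f_j/\phi-1\|_{L^J(\phi)}\le\sum_{a\ge1}3^{-a}=1/2$.

The negative part satisfies $f_j^-\le|f_j/\phi-1|^J\phi$, so it has mass at most $2^{-J}$. Let $\bar f_j$ be $f_j^+$ normalized to a probability density. Then $\|\bar f_j-f_j\|_1\le2\cdot2^{-J}$.

*Step 2: consecutive densities are nearly consistent.* Let $\nu$ be the law of $u_jx_j$, so that $\mu_j=\mu_{j-1}\nu$. Expanding the right side shows that
$$D_j\nu-D_{j-1}=D_j\nu\,(1-D_{j-1}\mu_{j-1})-D_{j-1}(1-D_j\mu_j).$$
Write $\phi$ as the $J$-fold convolution of $N(0,I/J)$. By Pinsker's inequality, a shift of length at most $\omega$ changes each factor by at most $\omega\sqrt J$ in $L^1$. Hence $\|(1-\mu_a)^J\phi\|_1\le(\omega\sqrt J)^J$ for every $a$. It follows that $\|f_j\nu-f_{j-1}\|_1\le2(2\omega\sqrt J)^J\le2^{-J}$, and so
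$$\|\bar f_j\nu-\bar f_{j-1}\|_1\le5\cdot2^{-J}. \tag{13}$$

*Step 3: construction of $\mathsf P$.* Let $\mathsf Q_j$ be the law of $(\zeta_j+\sum_{a\le j}u_ax_a,\ u_{\le j})$, where $\zeta_j\sim\bar f_j$ is independent of the uniform $u$. Thus $\mathsf Q_0=N(0,I)$. We take $\zeta=\zeta_m$.

The vectors $x_1,\dots,x_j$ vanish from coordinate $t_j$ on, so $\bar f_j$ is a product with a standard normal factor in those coordinates. Under $\mathsf Q_j$, the conditional law of $u_j$ given $(\xi,u_{<j})$ therefore depends only on $(\xi_{<t_j},u_{<j})$.

Define $\mathsf P$ by drawing $\xi\sim N(0,I)$ and then drawing $u_1,\dots,u_m$ from these conditional laws. This gives (a). By (13), the $(\xi,u_{<j})$-marginal of $\mathsf Q_j$ is within $5\cdot2^{-J}$ of $\mathsf Q_{j-1}$. Applying a common kernel does not increase total variation. Induction on $j$ now bounds the distance in (b) by $5m2^{-J}\le5n^{-3}$. ∎

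### A.2 The Two Worlds

Set
$$\gamma=1-32\alpha,\qquad H=\Big\lceil\frac{2(k+1)}{r-1}\Big\rceil,\qquad m=(r-1)H,\qquad b=\lfloor n/m\rfloor,\qquad\theta=\frac{c_0\,\alpha^{3/2}\gamma^H}{r\sqrt b\,\log n}.$$
Then $H\le5k/r$ and $2k+2\le m\le5k$. Since $\gamma\ge1/2$, we have $\gamma^H\ge e^{-64\alpha H}\ge e^{-320\alpha k/r}$.

Cut the first $mb$ periods into $m$ spells of length $b$, and group the spells into $r-1$ consecutive phases of $H$ spells each. Let $t_j$ be the first period of spell $j$. Let $w\in\{0,1\}^n$ indicate the first $mb$ periods. No treatment occurs after them.

Let $x_j$ equal $\theta\gamma^{a-j}$ on each earlier spell $a$ of the same phase as $j$, and zero elsewhere. Summing two geometric series gives
$$\omega=\sum_j\|x_j\|\le r\theta\sqrt b\,\gamma^{-H}(1-\gamma)^{-3/2}\le c_0/\log n .$$
So Lemma 7 applies. Since $\sqrt{\alpha H}\,e^{-32\alpha H}\le1$, we also have $\theta\sqrt{mb}\le c_0/\log n$.

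Each unit independently draws $(\xi,u)\sim\mathsf P$, and $\xi$ is its row of $E$. Its treatment in spell $j$ is $z_j=(1+S_j)/2$, with $S_j=\pm1$. Put $p_j=1/2$ in the first spell of a phase and $p_j=(1+\gamma S_{j-1})/2$ otherwise.

- In world 0, the effect is $0$ and $z_j=\mathbf 1\{u_j<p_j\}$.
- In world 1, the effect is $\theta$ and $z_j=\mathbf 1\{u_j\ge1-p_j\}$.

By Lemma 7(a), both worlds satisfy Definition 1, and also the adaptive model of FLP.

For each phase, form the vector that equals $\gamma^a$ on each spell $a$ of that phase and zero elsewhere. Let $V\in\mathbb R^{n\times r}$ be an orthonormal basis for the span of these $r-1$ vectors and $w$. In both worlds put $M^*=AV^\top$. We give $A\in\mathbb R^{n\times r}$ a prior with independent $N(0,n)$ entries, independent of everything else.

### A.3 The Worlds Cannot Be Told Apart

Replace $\mathsf P$ by $\mathsf Q$ for every unit, at a cost of $5n^{-2}$ in total variation per world. Given $u$, compute $z$ and $p$ by the rule of world 0, and set
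$$u_j'=u_j+z_j-p_j .$$
Conditionally on $u_{<j}$, this map rotates $[0,1)$ and carries $[0,p_j)$ to $[1-p_j,1)$. So $u'$ is uniform, and the rule of world 1 applied to $u'$ returns the same $z$. We realize world 1 with $(\zeta,u')$.

Consider a spell $a$ whose phase ends with spell $e$. On this spell, the unit's outcome in world 1 exceeds its outcome in world 0 by
$$\theta z_a+\frac\theta2\sum_{j=a+1}^e\gamma^{a-j}(S_j-\gamma S_{j-1})=\theta z_a+\frac\theta2\big(\gamma^{a-e}S_e-S_a\big)=\frac\theta2\big(1+\gamma^{a-e}S_e\big).$$
As a function of time, this difference lies in the span of $V$. Its norm is at most $\theta\sqrt{mb}+\omega\le2c_0/\log n$.

The two worlds therefore share $Z$, and their outcomes are $AV^\top+E$ and $(A+\Delta)V^\top+E$. Here $(\Delta,E,Z)$ is independent of $A$, and $\|\Delta\|_F\le2c_0\sqrt n/\log n$. Conditionally on $(\Delta,E,Z)$, Pinsker's inequality bounds the total variation between $A$ and $A+\Delta$ by $\|\Delta\|_F/(2\sqrt n)=o(1)$.

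Hence every estimator errs by at least $\theta/2$, in one of the two worlds, with probability at least $1/2-o(1)$.

### A.4 Checking the Conditions

We may again work under $\mathsf Q$. The claims below hold with probability $1-o(1)$.

Write $Z=\frac12(\mathbf 1w^\top+S)$. The matrix $S$ repeats $b$ times each column of an $n\times m$ sign matrix $\bar S$, and is zero afterwards. The rows of $\bar S$ are independent and centered. Their covariance is block diagonal with blocks $(\gamma^{|a-j|})$, so its eigenvalues lie in
$$\Big[\frac{1-\gamma}{1+\gamma},\frac{1+\gamma}{1-\gamma}\Big]\subset\Big[16\alpha,\frac1{16\alpha}\Big].$$

By Hoeffding's inequality applied entrywise, $\bar S^\top\bar S/n$ is within $Cm\sqrt{\log n/n}$ of this covariance in operator norm. This is at most $8\alpha$ for large $n$, because $m\le5n^{1/5}$ and $\alpha\ge n^{-1/5}$. Thus
$$8\alpha nb\le s_j(S)^2\le\frac{nb}{8\alpha}\qquad(j\le m).$$
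Hoeffding's inequality also gives $\|Z\|_F^2=(\frac12+o(1))nmb$. Since $s_j(Z)\ge s_{j+1}(S)/2$,
$$\sum_{j>k}s_j(Z)^2\ge2\alpha nb\,(m-k-1)\ge\alpha nmb\ge\alpha\|Z\|_F^2 .$$
This is Assumption 1.

The singular values of the Gaussian matrix $A$ lie in $[n/2,2n]$. Its column space is uniformly distributed and independent of $Z$, so $\mathbb E[\|Z^\top U^*\|_F^2\mid Z]=r\|Z\|_F^2/n$. Hence $r\|Z^\top U^*\|_F^2=o(\|Z\|_F^2)$. Also
$$\|ZV^*\|_F\le\tfrac12\sqrt{nmb}+\tfrac12\sqrt r\,\|S\|\le0.51\sqrt{nmb}.$$
These bounds give the first condition in (1) and $\|P^\perp(Z)\|_F^2\ge\|Z\|_F^2/3$. The second condition follows from $|\langle Z,U^*V^{*\top}\rangle|\le\sqrt r\,\|Z^\top U^*\|_F=o(\|Z\|_F)$.

Finally, $\alpha m\ge r$ gives
$$\theta\|Z\|_F\gtrsim\frac{\alpha^{3/2}\sqrt{nm}\,\gamma^H}{r\log n}\ge\frac{\alpha\sqrt n}{\sqrt r\,\log n}\,e^{-320\alpha k/r}.$$
By Markov's inequality, for all $A$ outside a set of prior probability $o(1)$, these claims hold with conditional probability $1-o(1)$. Averaging the conclusion of Section A.3 over the remaining $A$ gives a fixed instance for the third term.

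### A.5 The First Two Terms

Let the first $\lceil n/2\rceil$ rows of $Z$ equal $w^\top$. Fill the other rows with an independent fair coin for each spell. Then $Z$ is a rank-one matrix plus $S/2$, and the Hoeffding argument above gives $s_m(S)^2\ge nb/3$ with high probability. So $\sum_{j>k}s_j(Z)^2\ge nmb/24\ge\alpha\|Z\|_F^2$. Fix one such $Z$.

For the first term, take $M^*=0$ and constant effects $0$ and $1/(2\|Z\|_F)$. The two laws are within total variation $1/4$. Under one of them, the error is at least $1/(4\|Z\|_F)$ with probability at least $3/8$.

For the second term, let $Z'$ be the rank-one matrix that keeps the first $\lceil n/2\rceil$ rows of $Z$ and is zero elsewhere. Let $\theta'=h/\|Z\|_F$. The choices $(M^*,\mathcal T)=(0,0)$ and $(-\theta'Z',\theta'Z')$ produce identical data. Both have $\|\delta\|\le\|\delta\|_F\le h$, and their values of $\tau^*$ differ by at least $\theta'/2$. Under one of them, the error is at least $\theta'/4$ with probability at least $1/2$. ∎

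## Appendix B: Proof of Proposition 2

All claims hold with probability $1-o(1)$. Let $f$ indicate the flagged units and $w$ the second half of the periods. Then $Z=\frac12(fw^\top+S)$, where $S$ holds the coin signs on the flagged rows.

We have $\|f\|^2=(\frac12+o(1))n$ and $\|S\|_F^2=(\frac14+o(1))n^2$. A matrix of independent signs with at most $n$ rows and columns has norm $O(\sqrt n)$, so $\|S\|^2=O(n^2/m)$. Here $U^*=V^*=\mathbf 1/\sqrt n$. Up to factors $1+o(1)$,
$$\|Z\|_F^2=\frac{n^2}8,\qquad\|Z\|=\frac n4,\qquad\|ZV^*\|_F^2=\|Z^\top U^*\|_F^2=\frac{n^2}{32},\qquad\langle Z,U^*V^{*\top}\rangle=\frac n8 .$$
Thus $\|P^\perp(Z)\|_F^2\ge(\frac1{16}-o(1))n^2$, and both inequalities in (1) hold with factor $\frac12+o(1)$. The remaining hypotheses of (2) follow from $\sigma_{\min}=n$, $\kappa=r=1$, $\delta=0$ and Lemma 5.

Since $k=o(m)$,
$$\sum_{j>k}s_j(Z)^2\ge\tfrac14\big(\|S\|_F^2-(k+1)\|S\|^2\big)=\big(\tfrac12-o(1)\big)\|Z\|_F^2 .$$
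Assumption 1 therefore holds with $\alpha=1/3$, and $\ell=\log n$. Theorem 1 gives the bound for $\hat\tau$.

For $\tau^d$, let $\Pi=\mathbf 1\mathbf 1^\top/n$. Then
$$\langle P^\perp(E),Z\rangle=\langle E,(I-\Pi)Z\rangle+\langle\Pi E\Pi,Z\rangle-\frac1n\sum_i\Big(\sum_tE_{it}\Big)\Big(\sum_tZ_{it}\Big).$$
The first term is $O_{\mathbb P}(n)$ by (11). The second is at most $|\mathbf 1^\top E\mathbf 1|=O_{\mathbb P}(n)$ in absolute value. The summands of the third are independent and identically distributed, with mean $-\frac n4\sqrt{n/(4\pi)}$ and variance $O(n^3)$. Hence
$$\langle P^\perp(E),Z\rangle=\frac{n^{3/2}}{8\sqrt\pi}+O_{\mathbb P}(n).$$

Let $\hat P^\perp$ be the analogue of $P^\perp$ for FLP's convex estimate of $M^*$. Their Lemma 1 gives
$$\|\hat P^\perp(Z)\|_F^2\,(\tau^d-\tau^*)=\langle\hat P^\perp(Z),E\rangle+\langle Z,\hat P^\perp(M^*)\rangle .$$
In the present regime, the proof of their Theorem 1 (their Section 5) shows that
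$$\|\hat P^\perp(Z)-P^\perp(Z)\|_*=\tilde O(\|Z\|_F/\sqrt n),\qquad\|\hat P^\perp(M^*)\|_F=\tilde O(1).$$
The right side of their identity is therefore $\langle P^\perp(E),Z\rangle+\tilde O(n)$. Dividing by $\|\hat P^\perp(Z)\|_F^2\le\|Z\|_F^2=(\frac18+o(1))n^2$ gives $|\tau^d-\tau^*|\ge(1-o(1))/\sqrt{\pi n}$. ∎
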